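# The cooling constant of simulated annealing for maximin designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximin designs of $N$ points in a bounded domain of $\mathbb R^d$ can be computed by simulated annealing, one point being moved at a time. For their two reversible algorithms, Auffray, Barbillon and Marin proved convergence at inverse temperature $\log(n+e)/C$ when $C$ exceeds a quantity of order $N^{1-1/d}$. We determine how far this constant can be lowered. On every compact domain which is the closure of its interior, a constant of order $N^{-2/d}$ is enough. For $d\ge2$, this order is optimal in the worst case. For every large $N$ it is needed on some connected domain, and a single connected domain needs it for infinitely many $N$, up to an arbitrarily slowly growing factor. Finally, the hypercubes of dimensions $3$ to $7$ need $C\ge N^{-2/d-o(1)}$ for infinitely many $N$. In these cases, every convergent schedule of the above form, started from a uniform design, takes at least $\exp(N^{1-1/d-o(1)})$ iterations to reach half of the optimal separation, with high probability.

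**Keywords:** computer experiments, maximin designs, simulated annealing, critical depth, jammed packings.

## 1 Introduction

In computer experiments, an expensive function is evaluated on a design $X=(x_1,\dots,x_N)\in E^N$, $N\ge2$, and is then interpolated. Throughout, a *domain* $E$ is a nonempty compact subset of $\mathbb R^d$ which is the closure of its interior. A design is *maximin* (Johnson et al., 1990) if it maximizes the *separation*
$$\delta_X=\min_{i\ne j}|x_i-x_j|.$$
The maximum, denoted by $\delta_N^*$, is of order $N^{-1/d}$.

Auffray et al. (2010) compute such designs by simulated annealing. At each iteration, one point makes a Gaussian step, which may take it anywhere in $E$. Their Algorithms 1 and 2 use the Metropolis–Hastings rule. They prove that the separation converges in probability to $\delta_N^*$ under the schedule
$$\beta_n=\frac1C\log(n+e)\tag{1}$$
if $C>N\operatorname{osc}(U)$, where the oscillation $\operatorname{osc}(U)$ of their energy equals $\delta_N^*$. Their experiments use much lower temperatures. We ask for the smallest $C$ which still gives convergence.

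If all the points were proposed afresh at each iteration, any cooling rate would do (Bélisle, 1992). With restricted moves on a finite space, Hajek (1988) showed that the critical constant is the largest depth of a local optimum which is not global. Functional methods for such results, including on continuous spaces, are due to Holley and Stroock (1988), Holley et al. (1989) and Miclo (1995). We adapt them to check that the critical constant is here the analogous depth $H(E,N)$. This theory does not give the size of $H(E,N)$, for which the obvious bound is $\delta_N^*$.

Estimating $H(E,N)$ is a problem about rearranging dense packings. Bereg and Dumitrescu (2006) count the moves needed to rearrange disks in the whole plane. For independent sets of a graph, de Berg et al. (2016) bound by the pathwidth the number of points which must be set aside. Kahle (2012) and Höllmer et al. (2021) study sparse packings which block small moves, but a long jump destroys these traps. The stability of dense packings under sufficiently small motions is treated by Bezdek et al. (1998) and Connelly et al. (2014). We know of no earlier estimate of $H(E,N)$ beyond the obvious one.

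Our results are the following.

- On every domain, $H(E,N)=O(N^{-2/d})$. On a convex domain of diameter $D$, in any dimension, $H(E,N)\le2(\delta_N^*)^2/(D+2\delta_N^*)$.
- For $d\ge2$ and every large $N$, the order $N^{-2/d}$ is attained by a connected domain, depending on $N$, within any prescribed distance of a given connected domain. A fixed connected domain attains it for infinitely many $N$, up to an arbitrarily slowly growing factor.
- For $3\le d\le7$ and infinitely many $N$, $H([0,1]^d,N)\ge N^{-2/d}e^{-O(\sqrt{\log N})}$.

Thus the constant of Auffray et al. can be divided by a factor of order $N^{1+1/d}$ and, in general, by no larger power of $N$. We do not treat their Algorithm 3, which omits the Hastings ratio.

Section 2 identifies the critical constant. The upper bounds are proved in Section 3 and the matching domains are built in Section 4. The last section deals with the hypercube and deduces a lower bound on the running time.

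## 2 Cooling schedules and critical depth

Let $X^{i,y}$ be the design $X$ with $x_i$ replaced by $y$. A *path* is a finite sequence of designs in which consecutive terms differ in at most one point. Its *level* is the smallest separation of its terms.

**Definition 2.1.** The critical depth $H(E,N)$ is the infimum of the $g\ge0$ such that every design $X$ is joined to a maximin design by a path of level at least $\delta_X-g$.

At iteration $n$, the design $X^{i,y}$, $y\in E$, is proposed with a density $q_{n,i}(X,y)$ of total mass at most one. We assume only that
$$0<q_{\min}\le q_{n,i}(X,y)\le q_{\max}.$$
This holds for Algorithms 1 and 2 of Auffray et al., with a fixed positive definite covariance matrix and a variance parameter bounded away from $0$ and $\infty$.

For a continuous function $V$ on $E^N$, the *$V$-chain* $(X^{(n)})$ moves from $X$ to $X^{i,y}$ with density
$$\min\Big(q_{n,i}(X,y),\ q_{n,i}(X^{i,y},x_i)\,e^{\beta_n(V(X^{i,y})-V(X))}\Big),$$
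where $\beta_n$ is given by (1). Otherwise it stays at $X$. The annealing algorithm is the $\delta$-chain.

Integrals are taken with respect to the Lebesgue measure. By compactness, for each $r>0$ the volume of $E\cap B(x,r)$ is bounded below uniformly in $x\in E$.

**Lemma 2.1.** *Let $b\in\mathbb R$ and $0\le g<C$. Assume that every $X$ with $V(X)\le b$ is joined to $\{V>b\}$ by a path on which $V\ge V(X)-g$. If the $V$-chain is started, at any time, from a bounded density, then for all $t>0$ and $\kappa<t/C$,*
$$\mathbb P\big(V(X^{(n)})\le b-t\big)=O(n^{-\kappa}).$$

**Proof.** Fix $\epsilon>0$ with $g+4\epsilon<C$, and put $w_n=e^{\beta_n(V-b)}$. The transition operator $K_n$ is a self-adjoint contraction of $L^2(w_n)$, whose norm is denoted by $\|\cdot\|_n$. Let
$$\mathcal D_n(h)=\sum_i\iint\big(h(X)-h(X^{i,y})\big)^2\min\big(w_n(X),w_n(X^{i,y})\big)\,dX\,dy.$$
Below, $A$ denotes constants independent of $n$ and $h$.

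We first show that, for some $\theta>0$,
$$\int_{V\le b}h^2w_n\le Ae^{\beta_n(g+2\epsilon)}\mathcal D_n(h)+Ae^{-\beta_n\theta}\|h\|_n^2.\tag{2}$$
Take a path $X_0,\dots,X_\ell$ as in the assumption. Let $P_j$ consist of the designs whose points are at distance less than $r$ from the corresponding points of $X_j$. For $r$ and $\theta$ small, $|V-V(X_j)|\le\epsilon$ on $P_j$, and $V\ge b+\theta$ on $P_\ell$.

Draw $Z_0$ uniformly in $P_0$. Obtain $Z_j$ from $Z_{j-1}$ by redrawing the point moved at step $j$, uniformly in its new neighbourhood. Then $Z_j$ is uniform in $P_j$, and
$$h(Z_0)^2\le(\ell+1)\Big(\sum_j\big(h(Z_j)-h(Z_{j-1})\big)^2+h(Z_\ell)^2\Big).$$
On $P_0\cap\{V\le b\}$, we have $w_n\le e^{\beta_n(g+2\epsilon)}\inf_{P_j}w_n$ for every $j$, and $w_n\le e^{-\beta_n\theta}\inf_{P_\ell}w_n$. Taking expectations gives (2) with the left integral restricted to $P_0$. Finitely many sets $P_0$ cover $\{V\le b\}$, so (2) follows.

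Next,
$$\|h\|_n^2-\|K_nh\|_n^2=\frac12\iiint\big(h(Y)-h(Y')\big)^2K_n(X,dY)K_n(X,dY')\,w_n(X)\,dX.$$
Choose $r_0$ so that moving one point by at most $r_0$ changes $V$ by at most $\epsilon$. Keep only the terms $Y=X^{i,y}$, $Y'=X^{i,y'}$ with $|x_i-y|\le r_0$. Their density is at least $q_{\min}^2e^{-2\beta_n\epsilon}\min(w_n(Y),w_n(Y'))$. Integration over $x_i$ gives
$$\mathcal D_n(h)\le Ae^{2\beta_n\epsilon}\big(\|h\|_n^2-\|K_nh\|_n^2\big).\tag{3}$$
By the spectral theorem, the right side does not increase when $h$ is replaced by $K_nh$. Hence it also bounds $\mathcal D_n(K_nh)$.

Let $f_nw_n$ be the density of $X^{(n)}$. For $p\ge2$, put $h=f_n^{p/2}$ and $I_n=\|h\|_n^2$. The density of $X^{(n+1)}$ is $(K_nf_n)w_n$. Moreover, $w_n/w_{n+1}$ is at most $1$ on $\{V>b\}$ and at most $1+A/n$ elsewhere. Jensen's inequality, (2) and (3) give, for large $n$,
$$\begin{aligned}I_{n+1}&\le\|K_nh\|_n^2+\frac An\int_{V\le b}(K_nh)^2w_n\\&\le\|K_nh\|_n^2+An^{(g+4\epsilon)/C-1}\big(I_n-\|K_nh\|_n^2\big)+An^{-1-\theta/C}I_n\\&\le(1+An^{-1-\theta/C})I_n.\end{aligned}$$
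Thus $I_n$ is bounded. By Hölder's inequality, the probability in the statement is $O(e^{-(1-1/p)\beta_nt})$, and $p$ is arbitrary. $\Box$

**Theorem 2.1.** *Consider the annealing algorithm with schedule (1) and any initial law.*

*(i) If $C>H(E,N)$, then $\delta_{X^{(n)}}\to\delta_N^*$ in probability.*

*(ii) If $C<H(E,N)$, there is $b_0<\delta_N^*$ such that, with positive probability, $\delta_{X^{(n)}}\le b_0$ for all large $n$. For a uniform initial design, this holds with positive probability for all $n\ge0$.*

**Proof.** (i) Whatever the past, a given point makes a small move at iteration $n$ with probability at least $ce^{-\beta_nC}=c/(n+e)$, for some $c>0$. Hence every point is eventually moved, almost surely. On the event that all have been moved by time $n_0$, the law of $X^{(n_0)}$ has a bounded density. Apply Lemma 2.1 to this part of the law, with $V=\delta$ and any $b<\delta_N^*$, and let $n_0\to\infty$.

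(ii) For $a<\delta_Y$, let $S(Y,a)$ be the set of designs joined to $Y$ by a path of level greater than $a$. Define $V_{Y,a}=\delta$ on $S(Y,a)$ and $V_{Y,a}=a$ elsewhere. If the points of a design are moved in turn, each by at most $t$, the separation changes by at most $2t$ along the way. It follows that $V_{Y,a}$ is continuous.

Take $g_0\in(C,H(E,N))$. There is a design $X$ such that $S_0=S(X,\delta_X-g_0)$ contains no maximin design. By the continuity just proved, $\delta$ attains its maximum $b_0<\delta_N^*$ over $S_0$, at some $Y$.

Choose $0<\theta\le C/8$ with $C+2\theta\le g_0$. By compactness, we may also require that every design of separation at least $b_0-3\theta$ is within $C/8$, point by point, of one of separation at least $b_0$. Put
$$a=b_0-C-2\theta,\qquad b=b_0-\theta,\qquad S=S(Y,a)\subset S_0,\qquad V=V_{Y,a}.$$
The assumption of Lemma 2.1 holds with $g=C-\theta$. Indeed, if $V(Z)\le b_0-3\theta$, any path from $Z$ to $Y$ will do, because $V\ge a$. Otherwise $Z\in S$, and the separation $b_0$ is reached inside $S$ with a loss of at most $C/4$.

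Since $b-a>C$, the $V$-chain started from the uniform law satisfies $\sum_n\mathbb P(X^{(n)}\notin S)<\infty$. So there are $n_0\ge N$ and a set $S'\subset S$ of positive measure such that the $V$-chain, started at time $n_0$ at any design of $S'$, stays in $S$ forever with positive probability. The same holds for the $\delta$-chain, because its moves inside $S$ have the same density and its moves out of $S$ have no larger density.

Whatever the initial law, $\mathbb P(X^{(n_0)}\in S')>0$. By Fubini's theorem, $\{y:Z^{1,y}\in S'\}$ has positive measure for almost every $Z\in S'$. Hence a uniformly started chain stays in $S'$ at all times $0,\dots,n_0$ with positive probability. $\Box$

## 3 Joining a design to a maximin design

In this section, $X$ is a design with separation $\delta>0$, $Y$ is a maximin design and $D=\operatorname{diam}(E)$. The numbering of the points of $Y$ is irrelevant. Continuous motions may be used, since they are approximated by paths with an arbitrarily small loss of level. We need the cycle lemma of Dvoretzky and Motzkin (1947).

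**Lemma 3.1.** *Let $u$ be a unit vector. List the $2N$ points $z$ of $X$ and $Y$ by increasing $z\cdot u$, and close the list into a cycle. This cycle can be read from a place such that, when the points of each design are numbered in order of appearance, $y_j$ precedes $x_j$ for every $j$.*

**Proof.** Count $+1$ for each point of $Y$ and $-1$ for each point of $X$. Start just after a minimum of the partial sums. $\Box$

**Theorem 3.1.** *If the domain $E$ is convex, then*
$$H(E,N)\le\frac{2(\delta_N^*)^2}{D+2\delta_N^*}.$$

**Proof.** Let $[a,a+Du]$ be a diameter of $E$ and let $\lambda=D/(D+2\delta)$. For $z\in E$ and $t\in[0,2]$, put
$$T(z,t)=\lambda z+(1-\lambda)\big(a+\tfrac t2Du\big)=\lambda(z+t\delta u)+(1-\lambda)a\ \in E.$$
If $z\cdot u\le z'\cdot u$ and $t\le t'$, then
$$|T(z,t)-T(z',t')|^2\ge\lambda^2\big(|z-z'|^2+\delta^2(t'-t)^2\big).\tag{4}$$

Use the list and the numbering of Lemma 3.1. Call a map $t$ from a sublist to $[0,2]$ *admissible* if it is nondecreasing along the list, and if its values at any point of $X$ and any point of $Y$ differ by at least $1$. By (4), the points $T(z,t(z))$ are then $\lambda\delta$-separated. The admissible maps on a given sublist form a convex set, so one can pass continuously between any two of them.

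Let $I_j=\{y_1,\dots,y_j,x_{j+1},\dots,x_N\}$. In the cyclic reading of $I_{j-1}\cup I_j$, all the points of $Y$ precede all those of $X$. In the list, this set therefore splits into at most three runs of points from the same design. Giving the values $0,1,2$ to the successive runs is admissible. With this map, one move replaces the image of $x_j$ by that of $y_j$.

Contract $X$ continuously to $T(X,0)$. Pass in this way through $I_0,\dots,I_N$ to reach $T(Y,0)$, and expand to $Y$. The separation stays at least $\lambda\delta$. The loss is $2\delta^2/(D+2\delta)$, which increases with $\delta$. $\Box$

Without convexity, we sweep the domain while a few points are set aside, as in the pathwidth bound of de Berg et al. (2016). Room for these points has to be made inside $E$.

**Theorem 3.2.** *There is a constant $A_d$ such that, if the domain $E$ contains a ball of radius $\varrho$,*
$$H(E,N)\le A_d\frac{D^{d-1}}{\varrho^d}(\delta_N^*)^2\le9A_d\frac{D^{d+1}}{\varrho^d}N^{-2/d}.$$

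**Proof.** Comparing volumes gives $\delta_N^*\le3DN^{-1/d}$, hence the second inequality. Put $\epsilon=A_dD^{d-1}\delta/\varrho^d$, where $A_d\ge4$. We join $X$ to $Y$ with a loss of at most $\epsilon\delta$. We may assume $\epsilon\le1/2$, at the cost of doubling the final constant, since no path loses more than $\delta$.

Centre the ball at the origin. Multiply the points of $X$ which lie in it by a factor $\mu$ decreasing from $1$ to $1-\epsilon$. For $|x|\le\varrho<|z|$,
$$|z-\mu x|^2-\mu|z-x|^2=(1-\mu)(|z|^2-\mu|x|^2)\ge0.$$
Thus the separation stays at least $(1-\epsilon)\delta$. Do the same for $Y$, and call the resulting designs $X'$ and $Y'$.

Let $W$ be a maximal $\delta$-separated subset of the shell $(1-\epsilon)\varrho+\delta\le|z|\le\varrho-\delta$. It is at distance at least $\delta$ from $X'$ and $Y'$. The shell has width at least $\epsilon\varrho/2$ and is covered by the balls of radius $\delta$ centred in $W$. Hence
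$$|W|\ge(\epsilon\varrho/2)(\varrho/2)^{d-1}\delta^{-d}=2^{-d}A_d(D/\delta)^{d-1}.$$
By volume again, a closed slab of width $\delta$ contains at most $m=O_d((D/\delta)^{d-1})$ points of $X'$. Choose $A_d$ so that $|W|\ge2m$. If $N\le2m$, move all the points to $W$ and then to $Y'$.

Otherwise, number $X'$ and $Y'$ by Lemma 3.1. If $i+m\le j\le N-m$, both closed arcs of the cycle between $y_i$ and $x_j$ contain more than $m$ points of $X'$. One of them is an interval of the list, so $|x_j-y_i|>\delta$.

Move the first $m$ and the last $m$ points of $X'$ to $W$. Then move $x_{i+m}$ to $y_i$ for $i=1,\dots,N-2m$. Finally, move the points in $W$ to the remaining places of $Y'$, and undo the contraction. The separation never falls below $(1-\epsilon)\delta$. $\Box$

## 4 Lower bounds on non hypercube domains

Let $d\ge2$. We build a connected set on which two phases compete, like the even and odd phases of the hard-core model on a grid (see Nardi et al., 2016). To change phase, a number of points of order $N^{1-1/d}$ must leave this set, and the rest of the domain has no room for them.

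Let $m\ge2$ be even and let $\ell=m^{d-1}$. Take an integer $k\ge400dm$ and $0<\epsilon\le1/(100k)$. For each $f\in\{0,\dots,m-1\}^{d-1}$, choose $k_f\in\{k,k+1\}$, and put $\nu=\sum_fk_f$. Call $f$ even or odd according to the sum $|f|$ of its coordinates. The *bristle* $f$ is the segment
$$[0,L_f]\times\Big\{\tfrac{\sqrt3}2f\Big\},\qquad L_f=\begin{cases}(1-\epsilon)k_f&\text{if $f$ is even,}\\k_f&\text{if $f$ is odd.}\end{cases}$$
When $f$ and $f'$ are neighbours in the grid, a segment called a *rung* joins their points of abscissa $1/2$. The *brush* $\mathcal B$ is the union of the bristles and the rungs. It is connected.

Two subsets of $\mathcal B$, each with $\nu+\ell/2$ points, will be used.

- The set $Z^*$ has abscissae $0,1,\dots,k_f$ on odd bristles and $\frac12,\dots,k_f-\frac12$ on even ones. Its separation is $1$.
- The set $Z_0$ has the two patterns exchanged and all abscissae multiplied by $1-\epsilon$. Its separation is $1-\epsilon$.

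**Proposition 4.1.** *Let $Z_0,Z_1,\dots$ be $(1-2\epsilon)$-separated subsets of $\mathcal B$, each with at least $\nu+\ell/4$ points. Assume that each is obtained from the previous one by at most one deletion and one insertion. Then every $Z_j$ has separation at most $1-\epsilon$.*

**Proof.** Let $Z$ be one of these sets. Assign each point of a rung to the nearer of its two bristles, breaking ties arbitrarily. Write $k_f+1-e_f$ for the number of points assigned to $f$, including those on the bristle. Note that $2\epsilon k_f\le1/25$.

At most one of these points is off the bristle, since two would be within distance $\sqrt3/2$. If there is one, the others have abscissa greater than $1.3$, so there are at most $k_f-1$ of them. If there is none, the bristle holds at most $k_f+1$ points. Hence $e_f\ge0$.

Call $f$ *full* if $e_f=0$. Its points then lie on the bristle, with abscissae within $1/25$ of $0,1,\dots,k_f$. Since $\sum_fe_f\le3\ell/4$, at least $\ell/4$ bristles are full.

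Define
$$\psi_f=(-1)^{|f|}\sum_{z\in Z\text{ on the bristle }f}\cos(2\pi z_1),\qquad\bar\psi=\frac1\ell\sum_f\psi_f.$$
For a full bristle, $(-1)^{|f|}\psi_f\ge k/2$.

Let $f,f'$ be neighbours, and let $t_1<\dots<t_q$ be the abscissae of the points on these two bristles. Then $2k-e_f-e_{f'}\le q\le2k+4$. Every gap $t_{i+1}-t_i$ is at least $\sqrt{(1-2\epsilon)^2-3/4}\ge\frac12-8\epsilon$. Therefore
$$\sum_i\big|t_{i+1}-t_i-\tfrac12\big|\le k+1-\frac{q-1}2+16\epsilon q\le\frac{5+e_f+e_{f'}}2.$$
Grouping consecutive terms in pairs, we get
$$|\psi_f-\psi_{f'}|=\Big|\sum_i\cos(2\pi t_i)\Big|\le17+\pi(e_f+e_{f'}).$$
Averaging over one coordinate of the grid at a time now gives
$$\sum_f|\psi_f-\bar\psi|\le m\sum_{\{f,f'\}\text{ neighbours}}|\psi_f-\psi_{f'}|\le24dm\ell.$$

So some full bristle satisfies $|\psi_f-\bar\psi|\le96dm\le k/4$. It follows that $|\bar\psi|\ge k/4$, and that this bristle is even if $\bar\psi>0$.

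For $Z_0$ we have $\bar\psi>0$, and each step changes $\bar\psi$ by at most $2/\ell\le1$. Hence $\bar\psi$ stays positive. Every $Z_j$ thus has $k_f+1$ points on some segment of length $(1-\epsilon)k_f$. $\Box$

Let $F^\varrho$ denote the closed $\varrho$-neighbourhood of a set $F$.

**Theorem 4.1.** *Let $d\ge2$, let $F$ be a connected domain and let $\varrho>0$.*

*(i) There is $c>0$ such that, for every large $N$, some connected domain $E$ with $F\subset E\subset F^\varrho$ satisfies $H(E,N)\ge cN^{-2/d}$.*

*(ii) For every sequence $\omega_N\to\infty$, some connected domain $E$ with $F\subset E\subset F^\varrho$ satisfies $H(E,N)\ge N^{-2/d}/\omega_N$ for infinitely many $N$.*

**Proof.** (i) Let $M(r)$ be the largest size of an $r$-separated subset of $F$. For a compact set of positive volume, $r^dM(r)$ has a limit $a\in(0,\infty)$ as $r\to0$ (Borodachov et al., 2007).

Fix a small $\alpha\in(0,1/6]$. Define $r_1<r_2$ by $ar_1^{-d}=(1-2\alpha)N$ and $ar_2^{-d}=(1-3\alpha)N$. For large $N$,
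$$\alpha N\le N-M(r)\le4\alpha N\qquad(r_1\le r\le r_2).$$
Let $m$ be the largest even integer with $800dm^d\le\alpha N$. Put $\ell=m^{d-1}$ and $\epsilon=\theta/m$, where $\theta>0$ is small in terms of $\alpha$ and $d$.

The interval $[r_1,r_2]$ contains at least $c'/\epsilon$ disjoint intervals $[(1-2\epsilon)r,r]$, with $c'=c'(\alpha,d)>0$. One of them satisfies
$$M((1-2\epsilon)r)-M(r)\le\epsilon N/c'\le\ell/8.\tag{5}$$
For this $r$, put $\nu=N-M(r)-\ell/2$ and $k=\lfloor\nu/\ell\rfloor$, and choose the $k_f$ with sum $\nu$. For large $N$ we have $400dm\le k\le4000dm$. Hence $\epsilon\le1/(100k)$ if $\theta$ is small, and the brush is defined.

Take $p\in F$ with largest first coordinate, and let $p'=p+(r,0,\dots,0)$. Put
$$E_0=F\cup[p,p']\cup(p'+r\mathcal B).$$
This set is connected. The added part has diameter $O_d(rm)=O_d((\alpha a)^{1/d})$, so $E_0\subset F^{\varrho/2}$ if $\alpha$ is small. Adding $M(r)$ points of $F$, at mutual distances at least $r$, to the copies of $Z^*$ and $Z_0$ gives two designs of $N$ points. The first has separation $r$. The second, $X$, has separation $(1-\epsilon)r$.

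By (5), a design in $E_0$ of separation at least $(1-2\epsilon)r$ has at least
$$N-M(r)-\ell/8-2\ge\nu+\ell/4$$
points in the brush. By Proposition 4.1, the separation stays at most $(1-\epsilon)r$ along any path in $E_0$ which starts from $X$ and has level at least $(1-2\epsilon)r$.

Put $t=\epsilon r/4$, and let $E$ be any domain with $E_0\subset E\subset E_0^t$. A fixed nearest point map from $E$ to $E_0$ changes distances by at most $\epsilon r/2$. So a path in $E$ from $X$, of level at least $\delta_X-\epsilon r/2$, never reaches separation $r$. Consequently
$$H(E,N)\ge\epsilon r/2\ge cN^{-2/d}\qquad\text{whenever }E_0\subset E\subset E_0^t.\tag{6}$$
For large $N$ we have $t\le\varrho/2$, and $E=E_0^t$ proves (i).

(ii) Carry out the construction with $N$ so large that $\omega_N\ge1/c$. Repeat it with $(F,\varrho)$ replaced by $(E_0^{t/2},t/2)$, with the new constant $c$ and a larger $N$, and so on. The sets $F$ increase and the sets $F^\varrho$ decrease. The closure of the union of the sets $F$ is a connected domain, and (6) applies to it at every stage. $\Box$

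With Theorem 3.2, this shows that the supremum of $H(E,N)$ over the connected domains between $F$ and $F^\varrho$ is of exact order $N^{-2/d}$.

## 5 Application to the hypercube

Deep traps also occur in hypercubes. Ours is a lattice packing turned through $45^\circ$. In this section $3\le d\le7$, and $A,c$ denote positive constants which depend only on $d$ and may change from line to line.

Let $\mathsf D_m$ and $\mathsf D_m'$ be the sets of vectors of $\mathbb Z^m$ with even and odd coordinate sum. Put
$$\Lambda_0=\mathbb Z^2\times2^{-1/2}\mathsf D_{d-2},\qquad\Lambda_1=(\mathbb Z+\tfrac12)^2\times2^{-1/2}\mathsf D'_{d-2},\qquad\Lambda=\Lambda_0\cup\Lambda_1.$$
The lattice $\Lambda$ is a rotated copy of $2^{-1/2}\mathsf D_d$, and $2\Lambda\subset\Lambda_0$. It is generated by its set $\Phi$ of unit vectors, or *roots*, which are the images of the vectors $2^{-1/2}(\pm e_i\pm e_j)$. The subset
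$$\Phi_1=\Phi\cap\Lambda_1=\{\pm\tfrac12e_1\pm\tfrac12e_2\pm2^{-1/2}e_j:\ j\ge3\}$$
is symmetric and spans $\mathbb R^d$. Write $\nabla_vw(x)=w(x+v)-w(x)$. The first lemma contains a discrete Korn inequality of a standard kind.

**Lemma 5.1.** *The roots outside any proper subspace span $\mathbb R^d$. For every finitely supported $w:\Lambda\to\mathbb R^d$,*
$$\sum_{x\in\Lambda,\,v\in\Phi}|\nabla_vw(x)|^2\le A\sum_{x\in\Lambda,\,v\in\Phi}(v\cdot\nabla_vw(x))^2.$$

**Proof.** We show that two proper subgroups $G,G'$ of $\Lambda$ cannot cover $\Phi$. Suppose they do. Any roots $v\notin G$ and $v'\notin G'$ are then orthogonal, since otherwise one of $v\pm v'$ is a root in neither subgroup. Take such a pair. As $d\ge3$, some root $z$ is orthogonal to neither, and so $z\in G$. One of $v\pm z$ is then a root outside $G$ which is not orthogonal to $v'$, a contradiction. The first assertion follows.

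For a frequency $\xi$, the functions $a_v=|e^{iv\cdot\xi}-1|$ and $b_v=|v\cdot\hat w(\xi)|$ are even and subadditive in $v$. There is an integer $L$ such that every root is a sum of at most $L$ elements of any symmetric generating subset of $\Phi$. So the roots with $a_v<\max_\Phi a/L$ do not generate $\Lambda$, and the same holds for $b$. Some root therefore satisfies $a_vb_v\ge L^{-2}\max_\Phi a\,\max_\Phi b$. Since $\max_\Phi b\ge c|\hat w(\xi)|$, Parseval's identity gives the inequality. $\Box$

The next lemma will rule out long jumps. It is the only place where $d\le7$ is used.

**Lemma 5.2.** *Let $\Gamma=\mathbb Z^2\times\sqrt2\,\mathbb Z^{d-2}$. For all $y\in\mathbb R^d$,*
$$\operatorname{dist}(y,\Lambda\setminus\Gamma)\le1-c\operatorname{dist}(y,\Gamma).$$

**Proof.** Near $\Gamma$ this holds because $\Phi_1$ is symmetric and spans $\mathbb R^d$. By periodicity and compactness, it remains to show that the left side is less than $1$ for $y\notin\Gamma$.

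Write $y=(y',z/\sqrt2)$ with $y'\in\mathbb R^2$. Let $p,p'$ be twice the squared distances from $y'$ to $\mathbb Z^2$ and to $(\mathbb Z+\frac12)^2$. Then $p+p'\le1$. Let $q,q'$ be the squared distances from $z$ to $\mathsf D_{d-2}\setminus2\mathbb Z^{d-2}$ and to $\mathsf D'_{d-2}$. We need $\min(p+q,p'+q')<2$. By symmetry, assume $1\ge z_1\ge z_2\ge\dots\ge0$, with $z_2=0$ if $d=3$.

If $z_2<2/5$, then $q'\le(1-z_1)^2+4z_2^2\le1$, and $q'=1$ only for $z=0$. Hence $p'+q'<2$ unless $y\in\Gamma$.

If $z_2\ge2/5$, use the two integer vectors which begin with $(1,0)$ and $(1,1)$ and round the other coordinates of $z$. They give $q+q'\le3(1-z_2)^2+z_2^2+\frac32<3$, which suffices. $\Box$

Let $\rho$ be a large integer, and put
$$\eta=\rho^{-2(d+3)},\qquad s=\eta^{3/2},\qquad k_0=\exp(\kappa\log^2\rho).$$
The constant $\kappa=\kappa(d)>0$ is fixed below. Choose an integer $k\in[k_0/2,k_0]$ such that $b=\lfloor\sqrt2k\rfloor$ satisfies
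$$s/2\le\sqrt2k-b\le s.$$
This is possible because $\sqrt2$ has bounded partial quotients, so that any $A/s$ consecutive integers contain such a $k$. Let
$$P=[0,k]^2\times[0,b/\sqrt2]^{d-2}\ \subset\ Q=[0,k]^d,\qquad N=|\Lambda\cap P|.$$
A design in $Q$ is written $(x+u(x))_{x\in\Lambda\cap P}$. Call it *close* if $\max|u|\le\eta$ and its separation is at least $1-s/k$.

**Proposition 5.1.** *For a suitable $\kappa$ and all large $\rho$, every close design satisfies $\max|u|\le A\eta/\sqrt\rho$ and has separation at most $1+A\eta^2/k$.*

**Proof.** *Step 1: reflection.* The reflections in the facets of $P$ preserve $\Lambda_0$ and $\Lambda_1$. They generate a tiling by copies of $P$, whose bounding hyperplanes we call *mirrors*. Let $W$ be the set of lattice points within distance $1$ of a mirror.

For $x\in\Lambda\cap P$, obtain $w(x)$ from $u(x)$ by deleting the components normal to the facets which contain $x$. Extend the vector field $w$ to $\Lambda$ by reflection. Then $|w|\le\eta$ and $w$ is periodic. Its sum over a period cell is zero, since its $i$th component is odd in $x_i$. Put $\sigma_v=v\cdot\nabla_vw$.

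For $v\in\Phi$ and an edge $[x,x+v]\subset P$, the separation condition gives
$$v\cdot\nabla_vu(x)\ge-s/k-\tfrac12|\nabla_vu(x)|^2.\tag{7}$$
Write $u(x)-w(x)=\sum t_\nu\nu$, where $\nu$ runs over the inner unit normals of the facets containing $x$. Then $v\cdot\nu\ge0$, and $t_\nu\ge-s$ because $x+u(x)\in Q$. The same holds at $x+v$ for the vector $-v$. Hence, for each such $\nu$,
$$\sigma_v(x)\ge-As\qquad\text{and}\qquad\sigma_v(x)\ge t_\nu\,v\cdot\nu-As,\tag{8}$$
the first inequality being valid for every edge in $P$. Define
$$g(x)=s/k+\sum_{v\in\Phi}|\nabla_vw(x)|^2+As\mathbf 1_W(x).$$
By (7), (8) and reflection,
$$\sigma_v(x)\ge-g(x)\tag{9}$$
for every edge contained in a tile. This covers all the edges with $x\notin W$. It also covers all those with an endpoint in $\Lambda_0$, since the form of the coordinates shows that no mirror strictly separates their ends.

*Step 2: an energy bound.* Let $B$ be the set of lattice points in a cube of side $R\ge1$. Put
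$$\Theta=R^{d-1}(1+R/k),\qquad\mathcal E=\sum_{x\in B,\,v\in\Phi}|\nabla_vw(x)|^2.$$
We have $|W\cap B|\le A\Theta$. The sum of $\sigma_v$ over $B$ telescopes, and is $O(\eta R^{d-1})$. The negative part of $\sigma_v$ is at most $2\eta$ on $W$ and at most $g$ elsewhere. Therefore $\sum_{B,\Phi}|\sigma_v|\le A(\eta\Theta+\mathcal E)$. Lemma 5.1, applied to $w\mathbf 1_B$, gives
$$\mathcal E\le A\sum_{B,\Phi}\sigma_v^2+A\eta^2\Theta\le A\eta\,\mathcal E+A\eta^2\Theta.$$
Since $\eta$ is small and $\eta^2\le s$,
$$\mathcal E\le A\eta^2\Theta,\qquad\sum_Bg\le As\Theta.\tag{10}$$

*Step 3: passing from one scale to the next.* Let $\|\cdot\|$ be the supremum norm on $\Lambda_0$. The operators
$$M_{v,R}\,w(x)=\frac1R\sum_{j=0}^{R-1}w(x+2jv)$$
commute and do not increase this norm. Let $\mathcal A(R)$ be the maximum of $\|M_{v_1,R}\cdots M_{v_d,R}w\|$ over linearly independent roots $v_1,\dots,v_d$. We claim that, for positive integers $r$ and $R=\rho r\le\rho^2k$,
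$$\mathcal A(r)\le A\big(\mathcal A(R)+\eta/\rho\big).\tag{11}$$

For $x\in\Lambda_0$, every edge of the line $x+\mathbb Zv$ has an endpoint in $\Lambda_0$. Summing (9) gives
$$v\cdot w(x)\le v\cdot M_{v,R}w(x)+\sum_{j=0}^{2R}g(x+jv).$$
Let $T$ be a product of $d$ operators of length $r$ with independent directions, and of fewer than $d$ operators of length $R$ with independent directions. It averages over a set of diameter at most $AR$, with weights at most $r^{-d}$. Applying $T$ and using (10), we obtain
$$v\cdot Tw(x)\le\|M_{v,R}Tw\|+As\rho^d(1+R/k)\le\|M_{v,R}Tw\|+A\eta/\rho.$$
Let $v$ run over the roots outside the span of the directions of length $R$ in $T$. They form a symmetric set which spans $\mathbb R^d$, by Lemma 5.1. Hence
$$\|Tw\|\le A\big(\max_v\|M_{v,R}Tw\|+\eta/\rho\big).$$
Using this $d$ times proves (11).

*Step 4: the largest scale.* Let $J$ be the least integer with $R=\rho^J\ge\rho k$. Let $T=M_{v_1,R}\cdots M_{v_d,R}$, with independent directions. By (10) and the Cauchy–Schwarz inequality, $|\nabla_vTw|\le A\eta k^{-1/2}$ on $\Lambda$ for every root $v$.

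Up to an error $A\eta k^{-1/2}$, we may thus replace $Tw(x)$ by the mean of $Tw(x+y)$ over the lattice points $y$ of $\sum_i[0,2)v_i$. This is the mean of $w$ over the lattice points of $x+\sum_i[0,2R)v_i$. All but a fraction $Ak/R$ of these points lie in complete period cells. Since $k\ge\rho^2$ for large $\rho$, we get $\mathcal A(\rho^J)\le A\eta/\rho$.

Iterating (11) gives $\|w\|=\mathcal A(1)\le A_0^{J+1}\eta/\rho$, where $A_0\ge2$ does not depend on $\kappa$. As $J\le\kappa\log\rho+2$, the choice $\kappa=1/(2\log A_0)$ yields $\|w\|\le A\eta/\sqrt\rho$.

*Step 5: return to the design.* For $x\in\Lambda_1$ and $v\in\Phi_1$, we have $x+v\in\Lambda_0$, and (9) gives $v\cdot w(x)\le\|w\|+As$. Thus $|w|\le A\eta/\sqrt\rho$ on all of $\Lambda$. If $x$ lies on a facet with inner normal $\nu$, choose $v\in\Phi_1$ with $x+v\in P$ and $v\cdot\nu\ge1/2$. By (8), $-s\le t_\nu\le A\eta/\sqrt\rho$. This proves the bound on $u$.

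Finally, let $\delta$ be the separation of the design. Consider the edges $[x,x+e_1]\subset P$ with $x\in\Lambda_0$. There are at least $ck^d$ of them, and each satisfies
$$\delta^2\le1+2e_1\cdot\nabla_{e_1}u(x)+|\nabla_{e_1}u(x)|^2.$$
Each row of such edges joins two opposite facets of $Q$, so the middle terms have a nonpositive sum. The last terms sum to at most $A\eta^2k^{d-1}$, by (10) and the bound on $|W\cap P|$. Hence $\delta^2\le1+A\eta^2/k$. $\Box$

**Theorem 5.1.** *For $3\le d\le7$, there are $A_1=A_1(d)>0$ and infinitely many $N$ such that*
$$H([0,1]^d,N)\ge N^{-2/d}e^{-A_1\sqrt{\log N}}.$$

**Proof.** We first show that a close design remains close after any move which keeps the separation at least $1-s/k$. Put $\theta=\eta/\sqrt\rho$. Suppose that the point with label $p$ moves to $y\in Q$, and take $y'\in P$ within distance $As$ of $y$. By Proposition 5.1, every other point is within $A\theta$ of its label.

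The reflections preserve $p+\Gamma$ and its complement in $\Lambda$. Each of these two sets therefore has a nearest point to $y'$ which lies in $P$. For the complement this point is not $p$, so
$$\operatorname{dist}\big(y',\Lambda\setminus(p+\Gamma)\big)\ge1-A\theta.$$
By Lemma 5.2, $y'$ is within $A\theta$ of a point of $(p+\Gamma)\cap P$. The separation condition forces this point to be $p$. Thus $|y-p|\le A\theta\le\eta$, as claimed.

The design $\Lambda\cap P$ is close and has separation $1$. Along any path from it of level at least $1-s/k$, the separation therefore stays at most $1+A\eta^2/k$.

It remains to find a better design. We have $N=(k^2+k+O(1))(b+1)^{d-2}$, whereas the set $\frac kb\mathsf D_d\cap Q$ has at least
$$\tfrac12(b+1)^d=\big(k^2+\sqrt2k+o(k)\big)(b+1)^{d-2}\ge N$$
points. Its separation is $\sqrt2k/b\ge1+s/(3k)$. This exceeds $1+A\eta^2/k$ for large $\rho$.

Hence $H(Q,N)\ge s/k$, that is, $H([0,1]^d,N)\ge s/k^2$. The result follows because $N$ is of order $k^d$ and $\log(1/s)=O(\sqrt{\log k})$. $\Box$

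The temperatures required for convergence are then too high to give a good design in a reasonable time.

**Corollary 5.1.** *Let $d$ and $N$ be as in Theorem 5.1, with $N$ large. Let the initial design be uniform in $[0,1]^d$, and let $C$ be any constant for which schedule (1) converges. The probability of reaching separation $\delta_N^*/2$ within*
$$T=\exp\Big(N^{1-1/d}e^{-2A_1\sqrt{\log N}}\Big)$$
*iterations is at most $e^{-cN}$.*

**Proof.** Suppose that $j$ points are $\delta_N^*/2$-separated. The open balls of radius $\delta_N^*/4$ around them are disjoint and cover a volume at least $cj/N$ of the cube. So a uniform design is $\delta_N^*/2$-separated with probability at most $\prod_{j<N}(1-cj/N)\le e^{-c(N-1)/2}$.

The density $e^{\beta_n\delta_X}$ is invariant at iteration $n$, is at least $1$, and increases with $n$. By induction it dominates the density of $X^{(n)}$. The probability in the statement is therefore at most
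$$(T+1)\exp\big(\beta_T\delta_N^*-c(N-1)/2\big).$$
By Theorems 2.1 and 5.1, $C\ge N^{-2/d}e^{-A_1\sqrt{\log N}}$. Hence $\beta_T\delta_N^*=o(N)$. Since also $\log T=o(N)$, the result follows with a smaller $c$. $\Box$

The order of $H([0,1]^d,N)$ remains open for $d=2$ and $d\ge8$. We also do not know whether the factor $e^{-A_1\sqrt{\log N}}$ can be removed.

## References

Auffray, Y., Barbillon, P., and Marin, J.-M. (2010). Maximin design on non hypercube domain and kernel interpolation. arXiv:1004.0784.

Bélisle, C. J. P. (1992). Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$. *Journal of Applied Probability*, 29:885–895.

Bereg, S. and Dumitrescu, A. (2006). The lifting model for reconfiguration. *Discrete & Computational Geometry*, 35:653–669.

Bezdek, A., Bezdek, K., and Connelly, R. (1998). Finite and uniform stability of sphere packings. *Discrete & Computational Geometry*, 20:111–130.

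Borodachov, S. V., Hardin, D. P., and Saff, E. B. (2007). Asymptotics of best-packing on rectifiable sets. *Proceedings of the American Mathematical Society*, 135:2369–2380.

Connelly, R., Shen, J. D., and Smith, A. D. (2014). Ball packings with periodic constraints. *Discrete & Computational Geometry*, 52:754–779.

de Berg, M., Jansen, B. M. P., and Mukherjee, D. (2016). Independent set reconfiguration thresholds of hereditary graph classes. arXiv:1610.03766.

Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. *Duke Mathematical Journal*, 14:305–313.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13:311–329.

Holley, R., Kusuoka, S., and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis*, 83:333–347.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 115:553–569.

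Höllmer, P., Noirault, N., Li, B., Maggs, A. C., and Krauth, W. (2021). Sparse hard-disk packings and local Markov chains. arXiv:2109.13343.

Johnson, M. E., Moore, L. M., and Ylvisaker, D. (1990). Minimax and maximin distance designs. *Journal of Statistical Planning and Inference*, 26:131–148.

Kahle, M. (2012). Sparse locally-jammed disk packings. *Annals of Combinatorics*, 16:773–780.

Miclo, L. (1995). Une étude des algorithmes de recuit simulé sous-admissibles. *Annales de la Faculté des Sciences de Toulouse*, 4:819–877.

Nardi, F. R., Zocca, A., and Borst, S. C. (2016). Hitting time asymptotics for hard-core interactions on grids. *Journal of Statistical Physics*, 162:522–576.
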